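# Lagrange method in shape optimization for Sobolev velocity fields: A flow free approach

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Averaged adjoint, shape derivative, transport equation, quasi-linear transmission problem.

**Abstract.** We extend Sturm's averaged adjoint theorem to Lagrangians that contain an integral term whose coefficients are an arbitrary bounded weak solution of a transport equation. The velocity is a compactly supported $W^{1,q}$ field, $1<q<\infty$, and no bound on its divergence is assumed. For this term, differentiability in the parameter is replaced by an integrability condition and weak convergence of approximate adjoints. We apply the theorem to a tracking cost for a transmission problem with $C^1$ material laws whose Jacobians are symmetric with eigenvalues in $[k,K]$. In the plane, the cost is continuously differentiable along every transported family of measurable sets if $q>\sqrt{K/k}$. For $k<K$ this fails at $q=\sqrt{K/k}$.

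## 1. Introduction

Let $J$ be a real function of the subsets of a hold-all $D\subset\mathbf R^d$. Its sensitivity at $\Omega$ is measured by the limit
$$\lim_{t\searrow0}\big(J(\Omega_t)-J(\Omega)\big)/t,\tag{1.1}$$
where, classically, $\Omega_t=\Phi_t(\Omega)$ and $\Phi_t$ is the flow of a Lipschitz field $\theta$. When $J$ depends on the solution of a PDE, Lagrange methods identify (1.1) with a *domain expression*
$$dJ(\Omega)[\theta]=\int_D S:\partial\theta+S_0\cdot\theta\,dx.\tag{1.2}$$

The method of [Céa, 1986] presupposes that the state is differentiable, and that of [Correa and Seeger, 1985] needs saddle points. Theorem 3.1 of [Sturm, 2013] removes both requirements by means of an averaged adjoint equation. It was developed further in [Laurain and Sturm, 2016], [Delfour and Sturm, 2017] and [Sturm, 2020]. To obtain a shape derivative from these results, one first pulls the PDE back by the bi-Lipschitz map $\Phi_t$.

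The expression (1.2) often makes sense for fields in $W^{1,q}$ with $q<\infty$. Such fields arise when a descent direction is computed in $H^1$. The limit (1.1) can also be posed for them, by moving the sets as in the level set method:
$$\partial_t\chi_{\Omega_t}+\theta\cdot\nabla\chi_{\Omega_t}=0.\tag{1.3}$$
But the pull-back is then lost. Solutions of (1.3) need not be unique, and $\Omega_t$ need not be an image of $\Omega$. We ask whether (1.1) and (1.2) still agree.

Our results are the following.

1. We prove a theorem that contains [Sturm, 2013, Theorem 3.1] and admits coefficients transported by $W^{1,q}$ fields, $1<q<\infty$. It requires a Hölder-type integrability condition and weak convergence of approximate averaged adjoints. The key step shows that every bounded weak solution of the transport equation is a bi-Lipschitz deformation of its initial value, up to an error $o(t)$ in $L_q$.
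2. For the transmission problem of Assumption 4.1, with ellipticity bounds $k\le K$, we prove that (1.1) equals (1.2) in the following cases.
   - (a) The sets are merely measurable and $q$ exceeds a finite number depending only on $d$ and $K/k$.
   - (b) The sets are merely measurable, $d=2$ and $q>\sqrt{K/k}$. This threshold is exact if $k<K$.
   - (c) The interface is $C^1$, the laws are $C^2$, the state and adjoint are piecewise $C^1$, and $q=1$. The boundary expression then holds too.

Section 2 fixes the notation and recalls the averaged adjoint method. Section 3 contains the main theorem and its relation to earlier work. Section 4 treats the transmission problem.

## 2. Review of the averaged adjoint method and of transported sets

### 2.1. Notation

Throughout, $D\subset\mathbf R^d$ is open and bounded, $d\ge2$, $1\le q<\infty$ and $1/q+1/q'=1$. The Jacobian matrix of $\theta$ is $\partial\theta$, and $c$ is a generic constant. We write $W^{1,q}_D$ for the fields in $W^{1,q}(\mathbf R^d;\mathbf R^d)$ with compact support in $D$. The space $\mathcal X(D)$ consists of the bounded functions that lie in $W^{1,n}_{loc}(D)$ for all $n<\infty$. Finally $w^\varepsilon:=w*\rho_\varepsilon$, where $\rho_\varepsilon\ge0$ is a standard mollifier in $x$.

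### 2.2. The averaged adjoint method

Let $E$ be a set and $F$ a vector space. A *Lagrangian* is a function $G:[0,\tau]\times E\times F\to\mathbf R$ that is affine in its last argument. We call $u^t\in E$ a *state* if $G(t,u^t,\cdot)$ is constant, and denote this constant by $g(t)$. For every $\psi\in F$,
$$g(t)-g(0)=\big[G(t,u^t,\psi)-G(t,u^0,\psi)\big]+\big[G(t,u^0,\psi)-G(0,u^0,\psi)\big].\tag{2.1}$$

Sturm works in Banach spaces and makes the first bracket vanish by choosing for $\psi$ an *averaged adjoint* $p^t$, that is, a solution of
$$\int_0^1\partial_\varphi G\big(t,u^0+\sigma(u^t-u^0),p^t\big)(\varphi)\,d\sigma=0\quad\text{for all }\varphi\in E.$$
His hypotheses (B1) and (B2) include the existence of $\partial_tG$ on all of $[0,\tau]\times E\times F$, the existence of $p^t$, and the uniqueness of $u^t$ and $p^0$. His hypothesis (B3) says that every null sequence has a subsequence $t_n$, with averaged adjoints $p^{t_n}$, such that $\partial_tG(t,u^0,p^{t_n})\to\partial_tG(0,u^0,p^0)$ as $t\searrow0$ and $n\to\infty$. The conclusion is $g'(0^+)=\partial_tG(0,u^0,p^0)$.

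### 2.3. Transported coefficients

**Definition 2.1.** Let $\theta\in W^{1,q}_D$. A bounded measurable map $(t,x)\mapsto m_t(x)\in\mathbf R^N$ on $[0,\tau]\times D$ is ***transported by*** $\theta$ if
$$\int_D(m_t-m_0)\zeta\,dx=\int_0^t\!\!\int_Dm_\sigma\operatorname{div}(\zeta\theta)\,dx\,d\sigma\tag{2.2}$$
for all $t\in[0,\tau]$ and $\zeta\in C_c^\infty(D)$. Sets are transported if their characteristic functions are.

By (2.2), $m_t=m_0$ outside $\operatorname{supp}\theta$. After extension by zero, (2.2) therefore holds for all $\zeta\in C_c^\infty(\mathbf R^d)$. Moreover $t\mapsto m_t$ is weakly-$*$ continuous. For characteristic functions this implies continuity in $L_1$.

**Example 2.2.** If $\theta$ is Lipschitz, the sets $\Phi_t(\Omega)$ are transported. If $\theta\in W^{1,q}_D$ has bounded divergence, every measurable set starts a unique transported family [DiPerna and Lions, 1989].

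Now let $\theta(x)=x|x|^{-\alpha}$ near $0\in D$, smoothly cut off, with $0<\alpha<d/q$. Then $\theta\in W^{1,q}_D$. For small $t$, both the empty sets and the open balls of radius $(\alpha t)^{1/\alpha}$ about $0$ are transported by $\theta$. No transformation maps $\Omega_0=\emptyset$ onto these balls.

The following notion replaces the flow.

**Definition 2.3.** A ***chart*** for a uniformly bounded family $(m_t)$ and a field $\theta\in W^{1,q}_D$ consists of a compact set $C\subset D$ and Lipschitz maps $T_t=\mathrm{id}+h_t$ of $\mathbf R^d$, defined for small $t\ge0$. We require that $h_0=0$, that $h_t=0$ and $m_t=m_0$ outside $C$, and that, as $t\searrow0$,
$$\|\partial h_t\|_{L_\infty}\to0,\qquad \frac{h_t}t\to\theta\ \text{ in }W^{1,q},\qquad\|m_t\circ T_t-m_0\|_{L_q}=o(t).\tag{2.3}$$

For small $t$ and $0\le\sigma\le1$, the map $\mathrm{id}+\sigma h_t$ is bi-Lipschitz and maps $C$ and $D$ onto themselves. No regularity of $t\mapsto T_t$ is required at $t>0$.

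## 3. Avoiding the flow

### 3.1. Differentiability of the Lagrangian along transported coefficients

Fix a vector of data $\mathbf f$ with components in $\mathcal X(D)$. Given a chart, put
$$z_t:=(m_t\circ T_t,\ \mathbf f\circ T_t,\ \partial T_t),\qquad\dot z:=(0,\ \partial\mathbf f\,\theta,\ \partial\theta).$$
The components of $z_t$ are the quantities that appear when a first order integral with coefficients $m_t$ and $\mathbf f$ is rewritten by the substitution $T_t$. Let $Z$ be a convex set containing the values of $z_t$ for small $t$.

**Assumption (C).** The Lagrangian $G$ has states $u^t$. There are a linear map $\iota$ from $F$ to vector-valued measurable functions on $C$, and exponents $r,s\in[1,\infty]$ with
$$\frac1q+\frac1r+\frac1s\le1,\tag{3.1}$$
such that the following hold.

**(C1)** There is a function $H$ such that, whenever $\iota\psi\in L_s(C)$,
$$G(t,u^0,\psi)=H(t,\psi)+\int_C\ell_0(x,z_t)+\ell_1(x,z_t)\cdot\iota\psi\,dx.$$
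The $\ell_i$ are measurable in $x$ and $C^1$ in $z\in Z$. They satisfy $|\ell_i|+|\partial_z\ell_i|\le w_i(x)$ with $w_0\in L_{q'}(C)$ and $w_1\in L_r(C)$.

**(C2)** There are $p^t\in F$ with $G(t,u^t,p^t)-G(t,u^0,p^t)=o(t)$.

**(C3)** As $t\searrow0$, we have $\iota p^t\to\iota p^0$ weakly-$*$ in $L_s(C)$ and $\big(H(t,p^t)-H(0,p^t)\big)/t\to\partial_tH(0,p^0)$.

Typically $\iota\psi=(\psi,\nabla\psi)$.

**Theorem 3.1.** *Let $(m_t)$ be transported by $\theta\in W^{1,q}_D$. Suppose that $1<q<\infty$, or that $q=1$ and $m_t=\chi_{\Omega_t}$ with $\Omega_0\subset\subset D$ open and Lipschitz.*

*(i) The family $(m_t)$ and the field $\theta$ admit a chart.*

*(ii) For every chart and every Lagrangian satisfying Assumption (C), the right derivative of $g$ at $0$ exists and*
$$g'(0^+)=\partial_tH(0,p^0)+\int_C\partial_z\ell_0(x,z_0)\dot z+\big(\partial_z\ell_1(x,z_0)\dot z\big)\cdot\iota p^0\,dx.\tag{3.2}$$

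*Proof of (ii).* We first show that
$$(z_t-z_0)/t\to\dot z\quad\text{in }L_q(C).\tag{3.3}$$
By (2.3), only the middle component needs attention. It equals
$$\Big(\int_0^1\partial\mathbf f\circ(\mathrm{id}+\sigma h_t)\,d\sigma\Big)\frac{h_t}t.$$
The first factor tends to $\partial\mathbf f$ in every $L_n(C)$ with $n<\infty$. By Sobolev's embedding, the second tends to $\theta$ in some $L_{\tilde q}$ with $\tilde q>q$. This gives (3.3).

Put $L_{i,t}:=\int_0^1\partial_z\ell_i(\cdot,z_0+\sigma(z_t-z_0))\,d\sigma$. Then $|L_{i,t}|\le w_i$, and $L_{i,t}\to L_{i,0}$ in measure. We have
$$\frac{\ell_i(\cdot,z_t)-\ell_i(\cdot,z_0)}t-L_{i,0}\dot z=L_{i,t}\Big(\frac{z_t-z_0}t-\dot z\Big)+(L_{i,t}-L_{i,0})\dot z.$$
By Hölder's inequality, (3.1) and dominated convergence, this tends to zero in $L_1(C)$ for $i=0$ and in $L_{s'}(C)$ for $i=1$. Here $s'<\infty$ because $q<\infty$.

Now take $\psi=p^t$ in (2.1) and divide by $t$. The first bracket disappears in the limit by (C2). The second converges to (3.2) by (C1) and (C3). □

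### 3.2. Construction of the chart

The proof uses the commutator argument of [DiPerna and Lions, 1989] and the maximal function estimate along trajectories of [Crippa and De Lellis, 2008]. Since the divergence may be unbounded, we discard a trajectory once it has accumulated too much of the maximal function. The weights of [Bresch and Jabin, 2018] rest on a related idea.

*Proof of (i) for $q>1$.* Let $C\subset D$ be a closed $2\varepsilon_0$-neighbourhood of $\operatorname{supp}\theta$, and let $\varepsilon\le\varepsilon_0$. Let $b$ be a large dimensional multiple of the Hardy–Littlewood maximal function of $|\partial\theta|$. Then $b\in L_q(\mathbf R^d)$, and $|\theta(x)-\theta(y)|\le|x-y|(b(x)+b(y))$ for $x,y$ outside a null set [Hajłasz, 1996]. Mollifying gives, everywhere,
$$|\theta^\varepsilon(x)-\theta^\varepsilon(y)|\le|x-y|\big(b^\varepsilon(x)+b^\varepsilon(y)\big),\qquad|\partial\theta^\varepsilon|,\ |\operatorname{div}\theta^\varepsilon|\le b^\varepsilon.\tag{3.4}$$
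Outside $C$ we have $\theta^\varepsilon=0$ and $b^\varepsilon\le c$. All constants below are independent of $t$ and $\varepsilon$.

*Step 1: the commutator.* By (2.2), $m^\varepsilon$ is $C^1$ in $(t,x)$, and
$$R_t^\varepsilon(x):=\partial_tm_t^\varepsilon+\theta^\varepsilon\cdot\nabla m_t^\varepsilon=\int\big(m_t(y)-m_t(x)\big)\,\mathcal K_\varepsilon(x,y)\,dy,$$
where
$$\mathcal K_\varepsilon(x,y):=\operatorname{div}_y\big[\rho_\varepsilon(x-y)\big(\theta(y)-\theta^\varepsilon(x)\big)\big].$$
We could subtract $m_t(x)$ because $\int\mathcal K_\varepsilon\,dy=0$. The kernel is linear in $\theta$, and $\iint|\mathcal K_\varepsilon|\le c\|\partial\theta\|_{L_1}$. For smooth $\theta$ it is $O(\varepsilon^{-d})$ and supported in $|x-y|\le\varepsilon$, so $R^\varepsilon_t\to0$ in $L_1$ by continuity of translations. Density and dominated convergence give
$$\int_0^\tau\|R_t^\varepsilon\|_{L_1}\,dt\to0\quad\text{as }\varepsilon\to0.\tag{3.5}$$

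*Step 2: the retained trajectories.* Set
$$\omega(\lambda):=\|(b-\lambda)_+\|_{L_q},\qquad\delta:=\max\big\{t^{1/2},\ \omega(t^{-1/2}/2)^{1/2}\big\}.$$
Then $\delta\to0$ as $t\searrow0$, and $\omega(\delta/(2t))\le\delta^2$. Fix $t$ so small that $\delta\le1$. Let $X_\sigma$ be the flow of $\theta^\varepsilon$, and define
$$U_\sigma:=\int_0^\sigma b^\varepsilon\circ X_\nu\,d\nu,\qquad\Sigma_\sigma:=\{x:U_\sigma(x)\le\delta\}.$$
The sets $\Sigma_\sigma$ decrease with $\sigma$. On $\Sigma_\sigma$, (3.4) gives $\det\partial X_\sigma\ge1/3$ and $|\partial X_\sigma-I|\le c\delta$. Hence
$$\|w\circ X_\sigma\|_{L_n(\Sigma_\sigma)}\le3\|w\|_{L_n(\mathbf R^d)},\qquad1\le n<\infty.\tag{3.6}$$
It follows that
$$W:=\min\{U_t,\delta\}=\int_0^t\chi_{\Sigma_\sigma}\,b^\varepsilon\circ X_\sigma\,d\sigma\quad\text{satisfies}\quad\|W\|_{L_q}\le3t\|b\|_{L_q}.$$

Take $\lambda=\delta/(2t)$. Outside $\Sigma_t$ we have $W=\delta$. Since $b^\varepsilon\le\lambda+((b-\lambda)_+)^\varepsilon$, this implies
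$$\frac\delta2\le\int_0^t\chi_{\Sigma_\sigma}\,\big((b-\lambda)_+\big)^\varepsilon\circ X_\sigma\,d\sigma\quad\text{outside }\Sigma_t.$$
By (3.6), the right side has $L_q$ norm at most $3t\delta^2$. Therefore
$$|\mathbf R^d\setminus\Sigma_t|^{1/q}\le6t\delta.\tag{3.7}$$

*Step 3: the map $T_t$.* Let $x,y\in\Sigma_t$. By (3.4) and Gronwall's lemma, $|X_\sigma(x)-X_\sigma(y)|\le e^{2\delta}|x-y|$ for $\sigma\le t$. Integrating (3.4) once more shows that $X_t-\mathrm{id}$ is $2\delta e^{2\delta}$-Lipschitz on $\Sigma_t$. Extend it from $\Sigma_t$ to a $c\delta$-Lipschitz map $h_t$ on $\mathbf R^d$.

Outside $C$ we have $U_t\le ct\le\delta$ for small $t$. These points thus belong to $\Sigma_t$, and $h_t$ vanishes there. The first condition in (2.3) holds.

*Step 4: the choice of $\varepsilon$.* We have $m_t^\varepsilon\circ X_t-m_0^\varepsilon=\int_0^tR_\sigma^\varepsilon\circ X_\sigma\,d\sigma$. By (3.6),
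$$\|m_t\circ T_t-m_0\|_{L_1(\Sigma_t)}\le3\|m_t-m_t^\varepsilon\|_{L_1}+\|m_0-m_0^\varepsilon\|_{L_1}+3\int_0^t\|R^\varepsilon_\sigma\|_{L_1}\,d\sigma.$$
By (3.5), we can choose $\varepsilon=\varepsilon(t)\le t$ so that the right side is at most $t^{2q}$. Since $m$ is bounded, (3.7) yields
$$\|m_t\circ T_t-m_0\|_{L_q}\le c(t^2+t\delta)=o(t).$$

*Step 5: the velocity.* By (3.7) and $|\partial h_t|\le c\delta$, both $\partial h_t/t$ and $\partial\theta$ tend to zero in the norm of $L_q(\mathbf R^d\setminus\Sigma_t)$. Almost everywhere on $\Sigma_t$,
$$\partial h_t=\partial X_t-I=\int_0^t(\partial\theta^\varepsilon\circ X_\sigma)\,\partial X_\sigma\,d\sigma.$$
Consequently
$$\Big\|\frac{\partial h_t}t-\partial\theta\Big\|_{L_q(\Sigma_t)}\le\frac{c\delta}t\|W\|_{L_q}+\sup_{\sigma\le t}\|\partial\theta^\varepsilon\circ X_\sigma-\partial\theta\|_{L_q(\Sigma_t)}.$$
The first term is $O(\delta)$. For the second, (3.6) gives $\|X_\sigma-\mathrm{id}\|_{L_q(\Sigma_t)}\le3t\|\theta\|_{L_q}$. For any matrix field $Y\in C_c^\infty$, the supremum is therefore at most
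$$3\|\partial\theta^\varepsilon-Y\|_{L_q}+\|Y-\partial\theta\|_{L_q}+3t\operatorname{Lip}(Y)\|\theta\|_{L_q}.$$
Let $t\searrow0$ and then $Y\to\partial\theta$. Poincaré's inequality gives $h_t/t\to\theta$ in $W^{1,q}$. □

*Proof of (i) for $q=1$.* Choose smooth fields $\theta_j\to\theta$ in $W^{1,1}$, supported in one compact set $C\subset D$, with flows $\Phi^j_t$. Put $\zeta_t:=m_0^\varepsilon\circ(\Phi^j_t)^{-1}$. Then $\partial_t\zeta_t=-\theta_j\cdot\nabla\zeta_t$ and $|m_t-\zeta_t|=m_t+\zeta_t-2m_t\zeta_t$. So (2.2) gives
$$\frac d{dt}\int|m_t-\zeta_t|\,dx=\int|m_t-\zeta_t|\operatorname{div}\theta+(1-2m_t)(\theta-\theta_j)\cdot\nabla\zeta_t\,dx.$$
The trace inequality on translates of $\partial\Omega_0$ shows that $\int|w||\nabla m_0^\varepsilon|\le c\|w\|_{W^{1,1}(\mathbf R^d)}$. As long as $\Phi_t^j$ is $2$-bi-Lipschitz, the last term above is thus at most $c\|\theta-\theta_j\|_{W^{1,1}}$, with $c$ independent of $j$ and $\varepsilon$.

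Integrate in time and let $\varepsilon\to0$. The divergence term contributes $o(t)$, because $m_t$ and $m_0\circ(\Phi^j_t)^{-1}$ both tend to $m_0$ in measure. Hence
$$\limsup_{t\searrow0}t^{-1}\|m_t\circ\Phi^j_t-m_0\|_{L_1}\le c\|\theta-\theta_j\|_{W^{1,1}}.$$
Also $(\Phi^j_t-\mathrm{id})/t\to\theta_j$ in $C^1$. So $T_t:=\Phi_t^{j(t)}$ is a chart if $j(t)\to\infty$ slowly enough. □

### 3.3. Comparison with earlier results

Theorem 3.1 of [Sturm, 2013] is covered by the case $\ell_0=\ell_1=0$, $\iota=0$ and $H=G(\cdot,u^0,\cdot)$. Indeed, every averaged adjoint satisfies (C2) with zero error. By (2.1), the quotient in (C3) does not depend on which one is chosen. It converges by the mean value theorem and (B3).

The identity (2.1) is Sturm's idea. The choice $p^t=p^0$, which (C2) also permits, corresponds to the method of [Ito et al., 2008].

In [Laurain and Sturm, 2016], convergence of the second bracket of (2.1), divided by $t$, is taken as a hypothesis. The papers [Delfour and Sturm, 2017] and [Sturm, 2020] treat an additional limit term and minimization over several states, which we do not pursue. The framework of [Laurain et al., 2023] requires a constraint that is $C^1$ in $t$ and the state. These works compute shape derivatives along Lipschitz or smoother fields. Theorem 3.1 constructs a reparametrization for Sobolev fields and proves that the required limit exists.

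The distance used in (2.3) appears in [Barbatis et al., 2010], in stability estimates for given bi-Lipschitz maps. The extension of the functional (1.2) to $H^1$ by density is noted in [Laurain and Sturm, 2016], but this does not identify it with a limit (1.1). For the motion of sets by rough fields see also [Moubachir and Zolésio, 2006] and [Soga, 2026]. We know of no earlier proof that (1.1) equals (1.2) for a PDE constrained cost along arbitrary families transported by Sobolev fields.

## 4. Application to a quasi-linear transmission problem

### 4.1. Setting

**Assumption 4.1.** The laws $a_\pm\in C^1(\mathbf R^d;\mathbf R^d)$ satisfy $a_\pm(0)=0$. Their Jacobians are symmetric with eigenvalues in $[k,K]$, where $k>0$. The data $f,u_d$ belong to $\mathcal X(D)$.

This includes the planar problem of [Sturm, 2013, Section 4], where $a_\pm(\eta)=\beta_\pm(|\eta|^2)\eta$.

Put $a(\chi,\eta):=\chi a_+(\eta)+(1-\chi)a_-(\eta)$. For measurable $\Omega\subset D$, the state and the adjoint $u,p\in H_0^1(D)$ solve
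$$-\operatorname{div}a(\chi_\Omega,\nabla u)=f,\qquad-\operatorname{div}(A_0\nabla p)=-2(u-u_d),\tag{4.1}$$
where $A_0:=\partial_\eta a(\chi_\Omega,\nabla u)$. The cost is
$$J(\Omega):=\int_D|u-u_d|^2\,dx.$$

By strong monotonicity and dominated convergence, $u$ and $p$ exist, are unique, and depend continuously in $H^1$ on $\chi_\Omega\in L_1$. The state also solves a linear equation with matrix $\int_0^1\partial_\eta a(\chi_\Omega,\sigma\nabla u)\,d\sigma$. Hence $u$ and $p$ are bounded, uniformly in $\Omega$ [Gilbarg and Trudinger, 2001, Theorem 8.16].

With $\mathbf a:=a(\chi_\Omega,\nabla u)$, we define $dJ(\Omega)[\theta]$ by (1.2) and
$$\begin{aligned}S&:=\big(|u-u_d|^2-fp+\mathbf a\cdot\nabla p\big)I-\nabla p\otimes\mathbf a-\nabla u\otimes A_0\nabla p,\\ S_0&:=-2(u-u_d)\nabla u_d-p\nabla f.\end{aligned}\tag{4.2}$$

For $2\le s<\infty$, consider the following property of $d$ and $K/k$.

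**(M$_s$)** For each $D'\subset\subset D$ there is a constant $c$ with the following property. If $A$ is measurable and symmetric with eigenvalues in $[k,K]$, and $v\in H_0^1(D)$ solves $-\operatorname{div}(A\nabla v)=\phi\in L_\infty(D)$, then $\|v\|_{W^{1,s}(D')}\le c\|\phi\|_{L_\infty}$.

By [Meyers, 1963], (M$_s$) holds for some $s>2$ depending only on $d$ and $K/k$.

### 4.2. Differentiability of the cost

**Theorem 4.2.** *Let Assumption 4.1 hold, and let $(\Omega_t)$ be transported by $\theta\in W^{1,q}_D$, with $\Omega_0=\Omega$. If $q=1$, let $\Omega\subset\subset D$ be open and Lipschitz. Suppose that one of the following holds.*

*(a) (M$_s$) holds and $\nabla u\in L_{r,loc}(D)$, where $q,r,s$ satisfy (3.1).*

*(b) The laws $a_\pm$ are linear and $\nabla u,\nabla p\in L_{2q',loc}(D)$.*

*(c) The laws $a_\pm$ are $C^2$ and $\nabla u,\nabla p\in L_\infty(D)$.*

*Then the limit (1.1) exists and equals $dJ(\Omega)[\theta]$.*

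*If (M$_s$) holds with $s>2$ and $q\ge s/(s-2)$, no condition on the sets is needed. In that case $t\mapsto J(\Omega_t)$ is $C^1$ on $[0,\tau]$, with derivative $dJ(\Omega_t)[\theta]$.*

*Proof.* Take a chart from Theorem 3.1(i), with $m_t=\chi_{\Omega_t}$, and let $\mathbf f=(f,u_d)$. Write $\xi_t:=\det\partial T_t$, $B_t:=\partial T_t^{-T}$, $f^t:=f\circ T_t$, $u_d^t:=u_d\circ T_t$ and
$$a_t(\eta):=\xi_tB_t^Ta(m_t\circ T_t,B_t\eta).$$
On $E=F=H_0^1(D)$ define
$$G(t,\varphi,\psi):=\int_D\xi_t|\varphi-u_d^t|^2+a_t(\nabla\varphi)\cdot\nabla\psi-\xi_tf^t\psi\,dx.$$
By a change of variables, $u^t:=u(\Omega_t)\circ T_t$ is a state and $g(t)=J(\Omega_t)$.

*Condition (C1).* Let $\iota\psi=(\psi,\nabla\psi)$. Let $Z$ consist of the $z=(\chi,y,M)$ with $0\le\chi\le1$, $|y|\le\|\mathbf f\|_{L_\infty}$ and $|M-I|\le1/2$. Set
$$\ell_0=\det M\,|u-y_2|^2,\qquad\ell_1=\det M\,\big(-y_1,\ M^{-1}a(\chi,M^{-T}\nabla u)\big).$$
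We may take $w_0=c$ and $w_1=c(1+|\nabla u|)$. The function $H$ is the integral over $D\setminus C$, which does not depend on $t$. At $M=I$, the derivatives of $\det M$ and $M^{-T}$ in the direction $\partial\theta$ are $\operatorname{div}\theta$ and $-\partial\theta^T$. Thus (3.2) with $p^0=p$ equals $dJ(\Omega)[\theta]$.

*The states.* Put $w:=u^t-u$ and $e_t:=|z_t-z_0|$. The functions $e_t$ are uniformly bounded, vanish outside $C$ and tend to zero in measure. Since $|a_t(\eta)-a_0(\eta)|\le ce_t|\eta|$, testing both state equations with $w$ gives
$$\|w\|_{H^1}\le c\|e_t(1+|\nabla u|)\|_{L_2}\to0.\tag{4.3}$$
The symmetric matrices $A_t:=\int_0^1\partial_\eta a_t(\nabla u+\sigma\nabla w)\,d\sigma$ are uniformly bounded and elliptic, and they tend to $A_0$ in measure. For every $\psi$,
$$G(t,u^t,\psi)-G(t,u,\psi)=\int_D\xi_t(u^t+u-2u_d^t)w+A_t\nabla\psi\cdot\nabla w\,dx.\tag{4.4}$$

*Case (a).* Let $p^t\in H_0^1(D)$ solve
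$$-\operatorname{div}(A_t\nabla p^t)=-\xi_t(u^t+u-2u_d^t).$$
Then (4.4) vanishes at $\psi=p^t$, which is (C2). The right sides converge in $L_2$, and $(A_t-A_0)\nabla p\to0$ in $L_2$. Hence $p^t\to p$ in $H^1$.

The function $p^t\circ T_t^{-1}$ solves an equation of the type in (M$_s$), with uniformly bounded right side. So $\iota p^t$ is bounded in $L_s(C)$, and (C3) follows.

*Cases (b) and (c).* Take $p^t=p$ and $r=s=2q'$. Then (C3) is immediate. In case (b), $|A_t-A_0|\le ce_t$. In case (c), $|A_t-A_0|\le c(e_t+|\nabla w|)$. This follows from local Lipschitz continuity of $\partial a_\pm$ where $|\nabla w|\le1$, and from boundedness elsewhere.

Subtract from (4.4) the adjoint equation tested with $w$. In both cases, (4.3) gives
$$|G(t,u^t,p)-G(t,u,p)|\le c\int_Ce_t^2\,\Pi\,dx,\qquad\Pi:=1+|\nabla u|^2+|\nabla p|^2\in L_{q'}(C).$$
By (3.3), $\Pi e_t/t$ converges in $L_1(C)$. The remaining factor $e_t$ is bounded and tends to zero in measure. The integral is therefore $o(t)$, which is (C2).

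In all three cases, Theorem 3.1(ii) proves the first assertion.

*Continuous differentiability.* Let (M$_s$) hold with $q\ge s/(s-2)$. Then $\nabla u$ and $\nabla p$ are bounded in $L_s(C)$ uniformly in $\Omega$. Case (a) with $r=s$ applies at every initial time, so $J(\Omega_t)$ has right derivative $dJ(\Omega_t)[\theta]$ on $[0,\tau)$.

As functions of $t$, the tensors $S,S_0$ are continuous in $L_1(C)$. They are bounded in $L_{q'}(C)$ because $q'\le s/2$, and so they are weakly continuous there. Thus $J(\Omega_t)$ is continuous and has a continuous right derivative. It is therefore $C^1$. □

**Corollary 4.3.** *Let Assumption 4.1 hold with $a_\pm\in C^2$. Let $\Omega\subset\subset D$ be open with $C^1$ boundary $\Gamma$ and outer normal $n$. Suppose that $u$ and $p$ are $C^1$ up to the boundary in $\Omega$ and in $D\setminus\overline\Omega$. Then, for every $\theta\in W^{1,1}_D$ and every family of sets transported by $\theta$ from $\Omega$, the limit (1.1) equals*
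$$\int_\Gamma\big[\mathbf a\cdot\nabla p-\partial_np\,(\mathbf a\cdot n)-\partial_nu\,(A_0\nabla p\cdot n)\big]_\Gamma\;\theta\cdot n\,ds,\tag{4.5}$$
*where $[\cdot]_\Gamma$ is the inner minus the outer trace.*

*Proof.* Case (c) applies. The flow of a smooth field supported away from $\Gamma$ preserves $\Omega$, so $\operatorname{div}S=S_0$ in $D\setminus\Gamma$. For smooth $\theta$, Gauss' theorem gives $dJ(\Omega)[\theta]=\int_\Gamma[Sn]_\Gamma\cdot\theta\,ds$, as in [Laurain and Sturm, 2016].

The tangential gradients of $u$ and $p$ do not jump. By (4.1), neither do $\mathbf a\cdot n$ and $A_0\nabla p\cdot n$. Hence $[Sn]_\Gamma$ is normal, and we obtain (4.5). Both (1.2) and (4.5) are continuous in $W^{1,1}$ on fields with a fixed compact support, so the identity extends. □

For $a_\pm(\eta)=\beta_\pm(|\eta|^2)\eta$, formulas (4.2) and (4.5) give the expressions obtained for $C^2$ fields in [Sturm, 2013, Theorem 4.8].

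### 4.3. The exact exponent in the plane

We regard the measurable subsets of $D$, modulo null sets, as a complete metric space with distance $|\Omega\triangle\Omega'|$.

**Theorem 4.4.** *Let $d=2$, let Assumption 4.1 hold, and put $q_*:=\sqrt{K/k}$.*

*(i) If $q>q_*$, then $t\mapsto J(\Omega_t)$ is $C^1$, with derivative $dJ(\Omega_t)[\theta]$, for every $\theta\in W^{1,q}_D$ and every family of measurable sets transported by $\theta$.*

*(ii) Let $k<K$, $a_+(\eta)=K\eta$, $a_-(\eta)=k\eta$ and $f\not\equiv0$. For a residual set of $\Omega$, there are a field $\theta\in W^{1,q_*}_D$, smooth except at one point, and a family transported by $\theta$ from $\Omega$, such that*
$$\liminf_{t\searrow0}\frac{J(\Omega_t)-J(\Omega)}t=-\infty,\qquad\limsup_{t\searrow0}\frac{J(\Omega_t)-J(\Omega)}t=+\infty.$$

In particular, $H^1$ fields can be used for all such planar problems exactly when $K/k<4$.

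Dividing the state equation by $\sqrt{kK}$ does not change $J$. We may therefore assume $K=q_*$ and $k=1/q_*$. If $q_*=1$, then (M$_s$) holds for all $s$ by Calderón–Zygmund theory, and (i) follows from Theorem 4.2. From now on $q_*>1$ and $\gamma:=q_*/(q_*-1)$. We write $x=x_1+ix_2$, and subscripts $x,\bar x$ denote complex derivatives.

*Proof of (i).* Since $2\gamma/(2\gamma-2)=q_*$, it suffices to verify (M$_s$) for $2<s<2\gamma$. This is a known consequence of quasiconformal theory (compare [Leonetti and Nesi, 1997]), and we recall the argument.

Let $\mathcal B$ be the Beurling transform. By [Astala et al., 2001], if $|\mu|\le\kappa<1$ and $1+\kappa<s<1+1/\kappa$, then $I-\mu\mathcal B$ is invertible on $L_s(\mathbf C)$. The norm of its inverse is bounded in terms of $\kappa$ and $s$. We take $\kappa=(q_*-1)/(q_*+1)$, so that $1+1/\kappa=2\gamma$.

Let $A,v,\phi$ be as in (M$_s$). Let $w$ be the Newtonian potential with $-\Delta w=\phi$. On a disc $B\subset\subset D$, write $A\nabla v-\nabla w=(\partial_2\tilde v,-\partial_1\tilde v)$, where $\tilde v$ has mean zero. Since $|\eta-A\eta|\le\kappa|\eta+A\eta|$, the function $V:=v+i\tilde v$ satisfies
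$$V_{\bar x}=\mu V_x+\nu,\qquad|\mu|\le\kappa\chi_B,\quad|\nu|\le|\nabla w|.$$
For $\zeta\in C_c^\infty(B)$, it follows that
$$(I-\mu\mathcal B)(\zeta V)_{\bar x}=\zeta\nu+(\zeta_{\bar x}-\mu\zeta_x)V.$$
By the energy estimate and Sobolev's embedding, the right side has $L_s$ norm at most $c\|\phi\|_{L_\infty}$. The $L_s$ solution of this equation vanishes outside $B$. It therefore lies in $L_2$, and by uniqueness in $L_2$ it equals $(\zeta V)_{\bar x}$. As $\mathcal B$ is bounded on $L_s$, (M$_s$) follows. □

For (ii), fix a disc $O\subset\subset D$ on which the continuous function $f$ has no zero. Write $\beta:=K\chi_\Omega+k(1-\chi_\Omega)$. The next lemma adapts the staircase laminates of [Faraco, 2003] and [Astala et al., 2008], which go back to a proposal of Milton, to the product of state and adjoint gradients.

**Lemma 4.5.** *Under the hypotheses of (ii), a residual set of $\Omega$ satisfies $\int_B(|\nabla u||\nabla p|)^\gamma dx=\infty$ for every disc $B\subset O$.*

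*Proof.* Fix $B$ and a finite bound. By Fatou's lemma, the sets $\Omega$ for which the integral obeys this bound form a closed set. By Baire's theorem, applied to rational discs and integer bounds, it suffices to show that this closed set has empty interior. We show that the integral can be made arbitrarily large by changing $\Omega$ only in a given small disc $B'\subset B$.

*Step 1: non-vanishing gradients.* Since $f\ne0$, one of the values $\beta_0\in\{k,K\}$ satisfies $-\beta_0\Delta u_d\not\equiv f$ as distributions in $B'$. Set $\beta=\beta_0$ on $B'$. Then $u,p\in C^1(B')$ and $u\not\equiv u_d$ there, so $\nabla p\not\equiv0$. Also $\nabla u$ vanishes on no open subset of $B'$. After rotating the axes, we find an axis-parallel square $Q\subset\subset B'$ with
$$\int_Q|\partial_1u\,\partial_1p|^\gamma dx>0.\tag{4.6}$$

*Step 2: lamination.* For a matrix conductivity $A$, let $u_A,p_A$ be the state and the adjoint. Laminating diagonal matrices $A^1,A^2$ with normal $e_i$ and fractions $\lambda_1,\lambda_2$ produces a diagonal matrix $A^*$. Its $i$-th entry is the weighted harmonic mean, and its other entry is the weighted arithmetic mean.

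We use the corrector theorem for laminates [Allaire, 2002, Section 1.3]. Suppose that $A=A^*$ on a finite union of rectangles, and let $A_n$ arise by inserting layers of period $1/n$ there. Then
$$\nabla u_{A_n}-P_n\nabla u_A\to0\quad\text{in measure}.$$
Here $P_n=I$ outside the rectangles. In the layers of $A^j$, the matrix $P_n$ is diagonal, with $i$-th entry $A^*_{ii}/A^j_{ii}$ and other entry $1$. The same holds for the adjoints, since their right sides converge in $L_2$.

To each finitely iterated laminate of $kI$ and $KI$ we attach a weight $\Lambda$. The pure phases have weight $1$, and
$$\Lambda(A^*):=\lambda_1\pi_1^{2\gamma}\Lambda(A^1)+\lambda_2\pi_2^{2\gamma}\Lambda(A^2),$$
where $\pi_j$ is the value of $(P_n)_{11}$ in the layers of $A^j$. Then $\Lambda(A_n)(P_n)_{11}^{2\gamma}\to\Lambda(A)$ weakly-$*$ on $Q$. By Egorov's theorem, the quantity
$$\mathcal I(A):=\int_Q\Lambda(A)\,|\partial_1u_A\,\partial_1p_A|^\gamma dx$$
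satisfies $\liminf_n\mathcal I(A_n)\ge\mathcal I(A)$.

Now resolve the laminations one at a time, from the outermost inwards. After finitely many steps we obtain a conductivity with values $k,K$ for which the integral in (4.6) exceeds any prescribed number below $\mathcal I(A)$. It remains to make $\mathcal I(A)$ large.

*Step 3: the staircase.* Fix an integer $j_0>\gamma$ and let $N>j_0$. Let $L_N$ be the laminate of $kI$ and $KI$ with normal $e_2$ and first entry $1$. For $j=N-1,\dots,j_0$, define two further laminates.

- $L_j'$ has normal $e_2$. It consists of $kI$ with fraction $\gamma/(j+1)$, and of $L_{j+1}$.
- $L_j$ has normal $e_1$. It consists of $L_j'$ with fraction $j/(j+\gamma)$, and of $KI$.

Since $\gamma/q_*=\gamma-1$, the first entries of $L_j'$ and $L_j$ are $j/(j+1)$ and $1$. Therefore
$$\Lambda(L_j)\ge\frac j{j+\gamma}\Big(1+\frac1j\Big)^{2\gamma}\Big[\Big(1-\frac\gamma{j+1}\Big)\Lambda(L_{j+1})+\frac\gamma{j+1}\Big]\ge\alpha_j\Lambda(L_{j+1})+\frac\gamma{j+1},$$
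where $\alpha_j>0$ is the coefficient of $\Lambda(L_{j+1})$ in the middle expression. We have $\alpha_j=1+O(j^{-2})$, so products of consecutive $\alpha_j$ have a positive lower bound. Hence $\Lambda(L_{j_0})\to\infty$ as $N\to\infty$.

Finally, on $Q$ let $A$ be the laminate with normal $e_2$ of $L_{j_0}$, with fraction $\lambda$, and $\beta_0I$. Put $A=\beta I$ elsewhere. Then $|A-\beta I|\le c\lambda$ uniformly in $N$. By (4.6), $H^1$ stability and Fatou's lemma, we can fix $\lambda>0$ so that $\int_Q|\partial_1u_A\partial_1p_A|^\gamma\ge c_0>0$ for all $N$. Thus $\mathcal I(A)\ge c_0\lambda\Lambda(L_{j_0})\to\infty$. □

*Proof of Theorem 4.4(ii).* Let $\Omega$ be as in Lemma 4.5. We claim that, for every disc $B\subset O$, the functional $dJ(\Omega)$ is unbounded on $C_c^\infty(B;\mathbf R^2)$ in the $W^{1,q_*}$ norm.

Up to a bounded term, $S$ equals the symmetric trace-free tensor
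$$\hat S:=\beta\big((\nabla u\cdot\nabla p)I-\nabla u\otimes\nabla p-\nabla p\otimes\nabla u\big).$$
Also $S_0\in L_\gamma(B)$. If the functional were bounded, the Hahn–Banach theorem would give $\operatorname{div}\hat S=\operatorname{div}Y$ in $B$, with $Y\in L_\gamma(B)$. The function $V:=\hat S_{11}-i\hat S_{12}$ satisfies
$$|V|=\beta|\nabla u||\nabla p|,\qquad2V_{\bar x}=(\operatorname{div}\hat S)_1-i(\operatorname{div}\hat S)_2.$$
By Calderón–Zygmund theory and Weyl's lemma, $V$ would be the sum of an $L_\gamma$ function and a holomorphic function in $B$. This contradicts Lemma 4.5 on a smaller disc and proves the claim.

Fix discs in $O$ with disjoint closures that converge to a point. We choose inductively a disc $B_n$ inside the $n$-th of them, a field $\theta_n\in C_c^\infty(B_n;\mathbf R^2)$, and numbers $t_n,\varepsilon_n>0$. Write $\Theta_n:=\theta_1+\dots+\theta_n$, and let $\Omega^n_t$ be the image of $\Omega$ under the flow of $\Theta_n$.

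First take $B_n$ with $|B_n|\le2^{-n}\varepsilon_l$ for all $l<n$. By the claim, we can choose $\theta_n$ with
$$\|\theta_n\|_{W^{1,q_*}}\le2^{-n},\qquad(-1)^ndJ(\Omega)[\Theta_n]>n+1.$$
Part (i) applies to the smooth field $\Theta_n$. So there is $t_n<1/n$ with
$$(-1)^n\big(J(\Omega^n_{t_n})-J(\Omega)\big)>(n+1)t_n.$$
Lastly, choose $\varepsilon_n$ so that altering $\Omega^n_{t_n}$ on a set of measure at most $\varepsilon_n$ changes $J$ by at most $t_n$.

Put $\theta:=\sum_n\theta_n\in W^{1,q_*}_D$. Define $\Omega_t$ by moving $\Omega$ inside each $B_n$ with the flow of $\theta_n$. Passing to the limit in (2.2) for $\Theta_n$ shows that $(\Omega_t)$ is transported by $\theta$. Since $|\Omega_{t_n}\triangle\Omega^n_{t_n}|\le\varepsilon_n$, we conclude that
$$(-1)^n\big(J(\Omega_{t_n})-J(\Omega)\big)/t_n\ge n.\qquad\square$$

## Conclusion

Under Assumption (C), the averaged adjoint method can be carried out with a chart in place of a flow. For $1<q<\infty$, every bounded weak solution of the transport equation with velocity in $W^{1,q}_D$ has a chart. For the planar transmission problem with $k<K$, the domain expression is the derivative along all transported families of measurable sets, for all admissible laws and data, exactly when $q>\sqrt{K/k}$.

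We have considered only autonomous fields with compact support. We have not determined the exact exponent for $d\ge3$ or within the class of divergence-free fields.

## References

[Allaire, 2002] Allaire, G. *Shape Optimization by the Homogenization Method*. Springer.

[Astala et al., 2001] Astala, K., Iwaniec, T., and Saksman, E. Beltrami operators in the plane. *Duke Math. J.*, 107:27–56.

[Astala et al., 2008] Astala, K., Faraco, D., and Székelyhidi, L. Convex integration and the $L^p$ theory of elliptic equations. *Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)*, 7:1–50.

[Barbatis et al., 2010] Barbatis, G., Burenkov, V. I., and Lamberti, P. D. Stability estimates for resolvents, eigenvalues and eigenfunctions of elliptic operators on variable domains. In *Around the Research of Vladimir Maz'ya II*. Springer. arXiv:0810.3823.

[Bresch and Jabin, 2018] Bresch, D. and Jabin, P.-E. Global existence of weak solutions for compressible Navier–Stokes equations: thermodynamically unstable pressure and anisotropic viscous stress tensor. *Ann. of Math.*, 188:577–684.

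[Céa, 1986] Céa, J. Conception optimale ou identification de formes, calcul rapide de la dérivée directionnelle de la fonction coût. *Math. Mod. Numer. Anal.*, 20:371–402.

[Correa and Seeger, 1985] Correa, R. and Seeger, A. Directional derivative of a minimax function. *Nonlinear Anal.*, 9:13–22.

[Crippa and De Lellis, 2008] Crippa, G. and De Lellis, C. Estimates and regularity results for the DiPerna–Lions flow. *J. Reine Angew. Math.*, 616:15–46.

[Delfour and Sturm, 2017] Delfour, M. C. and Sturm, K. Parametric semidifferentiability of minimax of Lagrangians: averaged adjoint approach. *J. Convex Anal.*, 24:1117–1142.

[DiPerna and Lions, 1989] DiPerna, R. J. and Lions, P.-L. Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.*, 98:511–547.

[Faraco, 2003] Faraco, D. Milton's conjecture on the regularity of solutions to isotropic equations. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 20:889–909.

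[Gilbarg and Trudinger, 2001] Gilbarg, D. and Trudinger, N. S. *Elliptic Partial Differential Equations of Second Order*. Springer.

[Hajłasz, 1996] Hajłasz, P. Sobolev spaces on an arbitrary metric space. *Potential Anal.*, 5:403–415.

[Ito et al., 2008] Ito, K., Kunisch, K., and Peichl, G. H. Variational approach to shape derivatives. *ESAIM Control Optim. Calc. Var.*, 14:517–539.

[Laurain et al., 2023] Laurain, A., Lopes, P. T. P., and Nakasato, J. C. An abstract Lagrangian framework for computing shape derivatives. *ESAIM Control Optim. Calc. Var.*, 29. arXiv:2011.00873.

[Laurain and Sturm, 2016] Laurain, A. and Sturm, K. Distributed shape derivative via averaged adjoint method and applications. *ESAIM Math. Model. Numer. Anal.*, 50:1241–1267.

[Leonetti and Nesi, 1997] Leonetti, F. and Nesi, V. Quasiconformal solutions to certain first order systems and the proof of a conjecture of G. W. Milton. *J. Math. Pures Appl.*, 76:109–124.

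[Meyers, 1963] Meyers, N. G. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa (3)*, 17:189–206.

[Moubachir and Zolésio, 2006] Moubachir, M. and Zolésio, J.-P. *Moving Shape Analysis and Control*. Chapman & Hall/CRC.

[Soga, 2026] Soga, K. Co-moving volumes and Reynolds transport theorem in DiPerna–Lions theory. arXiv:2603.27491.

[Sturm, 2013] Sturm, K. Lagrange method in shape optimization for non-linear partial differential equations: A material derivative free approach. *WIAS Preprint No. 1817*.

[Sturm, 2020] Sturm, K. First-order differentiability properties of a class of equality constrained optimal value functions with applications. *J. Nonsmooth Anal. Optim.*, 1:6034.
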